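\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\fK}{\mathfrak K}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The largest linear space of memory kernels]{The largest linear space of scalar memory kernels for the Riccati-based optimal control of evolution equations}
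\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Acquistapace and Bucci solved the finite horizon linear-quadratic problem for $w'=Aw+K*w+Bu$ in closed-loop form, for every semigroup generator $A$ in a Hilbert space, every bounded $B$ and every real $K\in L^2$. We find the largest linear space of real distributions that can replace $L^2$, the Riccati equation being taken in integral form. It consists of the derivatives of locally square integrable functions whose convolution operator has bounded symmetric part on bounded intervals. The operator itself may be unbounded. Any linear space not contained in this one includes a kernel for which, on some horizon, a fixed fully actuated equation has initial data of infinite cost. We also find the locally square integrable kernels $N$ for which the theory applies to $w'=A(w\pm N*w)+Bu$ with both signs. Finally, we prove sharp lower and upper bounds for the optimal cost with zero history in terms of memoryless Riccati operators.
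\end{abstract}

\maketitle

\section{Introduction}
Consider the control system
\begin{equation}\label{e:M1}
w'(t)=Aw(t)+\int_0^tK(t-r)w(r)\,dr+Bu(t),\qquad t\in(0,T),
\end{equation}
in a Hilbert space $H$, together with a quadratic cost. A causal representation of the optimal control, based on a Fredholm equation, goes back to Pritchard and You \cite{PY}. Pandolfi \cite{Pa18} found the corresponding Riccati equations in finite dimension. Acquistapace and Bucci \cite{AB} then obtained the closed-loop synthesis in Hilbert spaces, with the present value and the history of $w$ as state variables. Later works treat tracking problems \cite{Pa24} and memory of the inputs \cite{AB24,AB25}.

In \cite{AB} the hypothesis on the memory does not involve the system: any real $K\in L^2(0,T)$ is allowed, whatever the generator $A$. We ask how far this space of kernels can be enlarged. The same question arises for
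\begin{equation}\label{e:M2}
w'(t)=A\Big(w(t)+\int_0^tN(t-r)w(r)\,dr\Big)+Bu(t),
\end{equation}
for which \cite[Remarks 1.2]{AB} points to MacCamy's trick. That reduction differentiates the kernel, so a rough $N$ leads to \eqref{e:M1} with a distribution $K$.

For hereditary systems in finite dimension, the largest class that is well posed on the product space was identified by Delfour \cite{De}. With square integrable histories, the kernel may be the derivative of any $L^2$ function. For arbitrary generators, the classical results allow $K$ to be a measure and $N$ to have bounded variation, and it is known that some restriction is needed; see \cite[Chapter~1]{Pr}. Under structural hypotheses on the spatial operator, such as skew-adjointness, a positivity condition on Laplace transforms gives well-posedness in weighted $L^2$ spaces \cite{Pi,Tr}. These conditions are sufficient ones. We are not aware of an earlier characterization valid for all generators in Hilbert spaces.

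In this work we give one, and we show that it depends only on the quadratic form of the memory.
\begin{itemize}
\item If $K$ is the derivative of an $L^2_{\rm loc}$ function and $\Re\int(K*f)\bar f$ is bounded on $L^2$ of bounded intervals, then the Riccati synthesis holds for every system. No dissipativity of $A$ is required.
\item These kernels form the largest possible linear space. Necessity already follows from the existence of controls of finite cost for one equation, with $B=I$. No growth condition in time is assumed.
\item The lower and upper bounds of the same quadratic form place the optimal cost with zero history between the optimal costs of two memoryless systems.
\end{itemize}
In particular, $L^2$ cannot be replaced by $H^{-\varepsilon}$ for any $\varepsilon>0$. For \eqref{e:M2}, the theory covers some nowhere differentiable kernels and fails for one that is H\"older continuous of every order less than $1$.

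Several of our tools are borrowed. The pointwise bound for the fundamental solution adapts the Plancherel argument of Gomilko \cite{Go} and of Shi and Feng \cite{SF}. Once an evolution operator is available, the synthesis follows from \cite{CP,Gi}. Truncated Laplace transforms and logarithmic regions are familiar from the theory of local integrated semigroups \cite{AEK}. For smooth kernels, the transmutation of Section~\ref{s:compare} is a classical transformation operator \cite{Ka}, which Halanay and Pandolfi \cite{HP} applied to the controllability of the heat equation with memory. Its upper bound is a finite horizon relative of Littlewood's subordination principle in the half-plane \cite{EJ}.

\subsection{The control problem and the class of kernels}
A \emph{kernel} is a real distribution on $\R$ supported in $[0,\infty)$. Functions of time are extended by zero, and the derivatives $k'$, $N'$ below are taken in the sense of distributions on $\R$.

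\begin{assumptions}\label{a:basic}
$H$ and $U$ are separable complex Hilbert spaces, $A$ generates a $C_0$-semigroup in $H$, $B\in\cL(U,H)$, and $Q=Q^*\ge0$ belongs to $\cL(H)$. In \eqref{e:M2}, $N\in L^2_{\rm loc}[0,\infty)$ is real.
\end{assumptions}

We call $(A,B,Q)$ a \emph{system}. For $f\in C_c^\infty(\R)$ put
\[
\fa_K(f)=\Re\int_\R(K*f)(t)\,\overline{f(t)}\,dt .
\]

\begin{definition}
A kernel $K$ belongs to $\fK_T$ if $K=k'$ on $(-\infty,T)$ for some $k\in L^2(0,T)$, and there is $C$ such that
\[
|\fa_K(f)|\le C\|f\|_{L^2}^2\qquad\text{for all }f\in C_c^\infty(0,T).
\]
We set $\fK=\bigcap_{T>0}\fK_T$.
\end{definition}

As in \cite{AB}, the state space at time $\tau\in[0,T]$ is $Y_\tau=H\times L^2(0,\tau;H)$. We regard it as a subspace of $Y_T$. Let $X_0=(\xi_0,\xi)\in Y_\tau$, $u\in L^2(\tau,T;U)$, and $K=k'$ with $k\in L^2_{\rm loc}$. A \emph{solution} of \eqref{e:M1} is a function $w\in L^2(0,T;H)$ that equals $\xi$ on $(0,\tau)$ and satisfies
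\begin{equation}\label{e:mild1}
w(t)=\xi_0+(k*w)(t)-(k*w)(\tau)+A\int_\tau^tw\,dr+\int_\tau^tBu\,dr
\end{equation}
for a.e. $t\in(\tau,T)$, after pairing with elements of $\cD(A^*)$. For \eqref{e:M2} the equation is instead
\begin{equation}\label{e:mild2}
w(t)=\xi_0+A\int_\tau^t(w+N*w)\,dr+\int_\tau^tBu\,dr .
\end{equation}
The functional to be minimized is
\[
J_\tau(u,X_0)=\int_\tau^T\big(\langle Qw,w\rangle_H+\|u\|_U^2\big)\,dt .
\]
When $\tau=0$, solutions make sense for every kernel: we require
\begin{equation}\label{e:weak}
(\delta'-K)*\langle w,e\rangle=\langle w,A^*e\rangle+\langle Bu,e\rangle+\langle\xi_0,e\rangle\delta\quad\text{on }(-\infty,T)
\end{equation}
for all $e\in\cD(A^*)$. For $K=k'$ this is the derivative of \eqref{e:mild1}.

\begin{definition}
Take $U=H$ and $B=Q=I$. Equation \eqref{e:M1} or \eqref{e:M2} has \emph{finite cost on} $(0,T)$ if, for $\tau=0$ and every $\xi_0\in H$, there is $u\in L^2(0,T;H)$ for which a solution $w\in L^2(0,T;H)$ exists.
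\end{definition}

This property asks for neither uniqueness nor continuity of solutions. Any theory of the linear-quadratic problem must provide it.

\subsection{Main results}
Set $\cB u=(Bu,0)$ and $\cQ(\xi_0,\xi)=(Q\xi_0,0)$. For $\gamma\in\R$, let $\Pi_\gamma(t)$ be the optimal cost operator on $[t,T]$ of the memoryless system $(A+\gamma I,B,Q)$.

\begin{theorem}[Synthesis]\label{t:main}
Under Assumptions~\ref{a:basic}, consider \eqref{e:M1} with $K\in\fK$, or \eqref{e:M2} with $N'\in\fK$. The following hold for $0\le\tau\le T<\infty$.
\begin{enumerate}
\item[\bf S1.] For all $X_0$ and $u$ there is a unique solution, and it is continuous on $[\tau,T]$. For $u=0$, the maps $E(t,\tau)X_0=(w(t),w|_{(0,t)})$ from $Y_\tau$ to $Y_t$ form a uniformly bounded evolution operator.

\item[\bf S2.] There is a unique optimal pair $(\hat u,\hat w)$, and it is continuous on $[\tau,T]$. The maps $X_0\mapsto(\hat w(t),\hat w|_{(0,t)})$ form an evolution operator.

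\item[\bf S3.] The optimal cost is $\langle P(\tau)X_0,X_0\rangle$, where
\[
P(\tau)=\begin{pmatrix}P_0(\tau)&P_1(\tau)\\P_1(\tau)^*&P_2(\tau)\end{pmatrix}\in\cL(Y_\tau)
\]
is self-adjoint and nonnegative, and
\[
\hat u(t)=-B^*P_0(t)\hat w(t)-B^*P_1(t)\big(\hat w|_{(0,t)}\big).
\]

\item[\bf S4.] $P$ is the only bounded, weakly continuous, self-adjoint family that satisfies, for all $\tau$ and $X\in Y_\tau$, the Riccati equation
\begin{equation}\label{e:riccati}
\langle P(\tau)X,X\rangle=\int_\tau^T\Big(\|\cQ^{1/2}E(t,\tau)X\|^2-\|\cB^*P(t)E(t,\tau)X\|^2\Big)dt .
\end{equation}

\item[\bf S5.] In the case of \eqref{e:M1}, suppose that
\begin{equation}\label{e:ab}
\alpha\|f\|_{L^2}^2\le\fa_K(f)\le\beta\|f\|_{L^2}^2,\qquad f\in C_c^\infty(0,T).
\end{equation}
Then $\Pi_\alpha(\tau)\le P_0(\tau)\le\Pi_\beta(\tau)$.
\end{enumerate}
\end{theorem}

In S4, continuity refers to the operators extended by zero to $Y_T$. Both inequalities of S5 are equalities for $K=\beta\delta$ and $\alpha=\beta$. Our principal result is the converse.

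\begin{theorem}[Necessity]\label{t:nec}
Let $T>0$.
\begin{enumerate}
\item[\bf N1.] Let $A=\partial_x+\partial_y^2$ in $L^2(\R^2)$, and let $K$ be any kernel. If \eqref{e:M1} has finite cost on $(0,T)$ for both $K$ and $-K$, then there is $c\in[-1,1]$ such that $K-c\delta'\in\fK_{T'}$ for all $T'<T$.
\item[\bf N2.] Let $A=\partial_x$ in $L^2(\R)$, and let $K=k'$ with $k\in L^2_{\rm loc}$. If \eqref{e:M1} has finite cost on $(0,T)$ for both $K$ and $-K$, then $K\in\fK_{T'}$ for all $T'<T$.
\item[\bf N3.] Let $A=\partial_x$ in $L^2(\R)$. If \eqref{e:M2} has finite cost on $(0,T)$ for both $N$ and $-N$, then $N'\in\fK_{T/14}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:largest}
{\rm (i)} For a real linear space $V$ of kernels the following are equivalent:
\begin{itemize}
\item $V\subset\fK$;
\item S1--S4 hold for \eqref{e:M1}, for all $K\in V$, all systems and all $T$;
\item \eqref{e:M1} with $A=\partial_x+\partial_y^2$ has finite cost for all $K\in V$ and all $T$.
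\end{itemize}
{\rm (ii)} Let $N\in L^2_{\rm loc}$ be real. Then S1--S4 hold for \eqref{e:M2} with both $N$ and $-N$, for all systems and all $T$, if and only if $N'\in\fK$.
\end{corollary}

Statement S5 also gives quantitative information on the kernels of \cite{AB}.

\begin{corollary}\label{c:price}
Consider \eqref{e:M1}.

{\rm (i)} A kernel $K\in\fK$ satisfies $P_0(0)\le\Pi_0(0)$ for all systems and all $T$ if and only if $-K$ is of positive type, that is, $\fa_K\le0$.

{\rm (ii)} If $\|K\|_{L^2(0,T)}\le\kappa$, then for every system
\begin{equation}\label{e:price}
e^{-3\kappa^{2/3}T}\,\Pi_0(0)\le P_0(0)\le e^{(2\kappa)^{2/3}T}\,\Pi_0(0).
\end{equation}
For each $\kappa>0$, neither $3\kappa^{2/3}$ nor $(2\kappa)^{2/3}$ can be lowered in an estimate valid for all $T$. This remains so if $H$ is finite dimensional and a factor depending on $\kappa$ is allowed.
\end{corollary}

\begin{remarks}
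(i) In \cite{AB} the operators $P_1$, $P_2$ are described by pointwise kernels, and the Riccati equation is a differential system containing the values of $K$. Elements of $\fK$ need not have values, which is why we use block operators and the integral form \eqref{e:riccati}.
(ii) The term $c\delta'$ in N1 only rescales the time derivative.
(iii) Both signs are needed in Theorem~\ref{t:nec}; see Example~\ref{x:sign}. We do not characterize the kernels that are admissible with one sign only.
\end{remarks}

\subsection{Notation}
The Laplace variable is $s=\sigma+i\omega$, and a wide hat denotes the Laplace transform. We write $1*f=\int_0^tf$, $R(\zeta)=(\zeta-A)^{-1}$, and $\check K$ for the reflection of $K$. An equality on $(-\infty,T)$ between distributions supported in $[0,\infty)$ is preserved under convolution with another such distribution. We use this without comment.

\subsection{Plan of the paper}
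Section~\ref{s:prelim} constructs the solutions, and Section~\ref{s:synth} proves S1--S4. Statement S5 and Corollary~\ref{c:price} are proved in Section~\ref{s:compare}. Section~\ref{s:nec} contains the proofs of Theorem~\ref{t:nec} and Corollary~\ref{c:largest}, and Section~\ref{s:ex} the examples. Appendix~\ref{s:app} describes $\fK$ in terms of Laplace transforms and contains two further technical lemmas.

\section{Preliminaries. The fundamental solution and the history term}\label{s:prelim}
Let $K\in\fK$. The control problem depends only on the restriction of $K$ to $(-\infty,T)$. By Lemma~\ref{l:symbol}(b) we may therefore assume that $K=k'$ has a Laplace transform $\psi$, holomorphic for $\sigma>0$, and that
\begin{equation}\label{e:standing}
|\Re\psi(s)|\le m\quad(\sigma>0),\qquad|\fa_K(f)|\le m\|f\|_{L^2}^2\quad(f\in C_c^\infty(\R)).
\end{equation}
Put $\varphi(s)=s-\psi(s)$. By Lemma~\ref{l:symbol}(a), there is $\sigma_0>m+1$ such that for $\sigma\ge\sigma_0$
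\begin{equation}\label{e:psi}
|\psi'(s)|\le\tfrac12,\qquad|\psi(s)|\le C\log(2+|s|)\le\tfrac12|s| .
\end{equation}
Enlarging $\sigma_0$, we also have $\|R(\zeta)\|\le C/\sigma$ whenever $\Re\zeta\ge\sigma-m$ and $\sigma\ge\sigma_0$.

\begin{proposition}\label{p:F}
There is a strongly continuous family $F(t)\in\cL(H)$, $t\ge0$, with
\begin{equation}\label{e:F}
Fx=x+k*Fx+1*FAx,\qquad x\in\cD(A).
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma\ge\sigma_0$. Since $|\Re\varphi(s)-\sigma|\le m$, the resolvent identity gives
\[
\|R(\varphi(s))x\|\le C\|R(\sigma+i\Im\varphi(s))x\| .
\]
The map $\omega\mapsto\Im\varphi(\sigma+i\omega)$ has derivative $\Re\varphi'\ge1/2$. A change of variable and Plancherel's theorem for $e^{-\sigma t}e^{tA}x$ then yield
\begin{equation}\label{e:square}
\int_\R\big(\|R(\varphi(s))x\|^2+\|R(\varphi(s))^*x\|^2\big)\,d\omega\le\frac C\sigma\|x\|^2,
\end{equation}
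the adjoint being treated in the same way. By the Paley--Wiener theorem, $R(\varphi(s))x$ is the Laplace transform of a function $F(\cdot)x$, and $e^{-\sigma_0t}F(t)x\in L^2(0,\infty;H)$ depends continuously on $x$.

As $\varphi=s(1-\widehat k)$, the identity $\varphi R(\varphi)x=x+R(\varphi)Ax$ gives \eqref{e:F}. Hence $F(\cdot)x$ is continuous for $x\in\cD(A)$. The transform of $tF(t)x$ is $\varphi'R(\varphi)^2x$. Fourier inversion, the Cauchy--Schwarz inequality and \eqref{e:square} show that
\[
t\,|\langle F(t)x,y\rangle|\le C\sigma^{-1}e^{\sigma t}\|x\|\,\|y\|,\qquad x\in\cD(A),\ y\in H .
\]
The choice $\sigma=\sigma_0+1/t$ gives $\|F(t)x\|\le Ce^{\sigma_0t}\|x\|$. We conclude by density.
\end{proof}

Convolution with $K$ may be unbounded, but its action from the past to the future is bounded. Indeed, let $f\in C_c^\infty(0,\tau)$ and $g\in C_c^\infty(\tau,T)$. Then $K*g$ vanishes on the support of $f$, so
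\[
2\Re\int(K*f)\bar g\,dt=\fa_K(f+g)-\fa_K(f-g).
\]
Thus $f\mapsto(K*f)|_{(\tau,T)}$ extends to an operator $\Gamma_\tau\colon L^2(0,\tau)\to L^2(\tau,T)$ of norm at most $2m$. The same bound holds for $H$-valued functions. By density,
\begin{equation}\label{e:Gamma}
(k*\xi)(t)-(k*\xi)(\tau)=\int_\tau^t\Gamma_\tau\xi\,dr,\qquad\xi\in L^2(0,\tau;H),\ t\in[\tau,T].
\end{equation}

\begin{proposition}\label{p:rep}
The unique solution of \eqref{e:mild1} is given on $[\tau,T]$ by
\begin{equation}\label{e:rep}
w(t)=F(t-\tau)\xi_0+\int_\tau^tF(t-r)\big[\Gamma_\tau\xi+Bu\big](r)\,dr .
\end{equation}
If $u=0$, and $(\xi_0,\xi)\in Y_T$ is fixed and restricted to $(0,\tau)$, then $w(t)$ is jointly continuous in $0\le\tau\le t\le T$.
\end{proposition}

\begin{proof}
By \eqref{e:Gamma} and a translation of time, \eqref{e:mild1} takes the form $w=\xi_0+k*w+A(1*w)+1*f$ with $f\in L^2$. By \eqref{e:F} and the density of $\cD(A)$, the function $F\xi_0+F*f$ is a solution.

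Suppose now that $w=k*w+A(1*w)$. After applying $R(\sigma_0)$ we may assume that $w$ is square integrable with values in $\cD(A)$. Then \eqref{e:F} gives
\[
0=F*(w-k*w-1*Aw)=1*w,
\]
so $w=0$.

Since $\|\Gamma_\tau\|\le2m$, it is enough to prove the last assertion for $\xi\in C_c^\infty(0,T;H)$. In that case
\[
(\Gamma_\tau\xi)(r)=\int_0^\tau k(r-q)\xi'(q)\,dq-k(r-\tau)\xi(\tau),\qquad r>\tau .
\]
Extended by zero, this function depends continuously on $\tau$ in $L^2(0,T;H)$, and the assertion follows from \eqref{e:rep}.
\end{proof}

\section{The feedback formula and the Riccati equation. Statements S1--S4}\label{s:synth}

\subsection{Proof of statement S1}
For \eqref{e:M1} this is Proposition~\ref{p:rep}. The evolution property follows from uniqueness.

For \eqref{e:M2}, let $k\in L^2_{\rm loc}$ be the resolvent kernel of $N$, defined by $k+N*k=N$. Put $v=w+N*w$, so that $w=v-k*v$. Then $w$ solves \eqref{e:mild2} if and only if $v$ solves \eqref{e:mild1} with the same control and with the datum
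\begin{equation}\label{e:maccamy}
\big(\xi_0+(N*\xi)(\tau),\ \xi+N*\xi\big).
\end{equation}
If $N'\in\fK$, we may assume that $\widehat N=\psi/s$ with $\psi$ as in Section~\ref{s:prelim}. Then
\[
s\widehat k(s)=\psi(s)-\frac{\psi(s)^2}{s+\psi(s)}
\]
has bounded real part for large $\sigma$, by \eqref{e:psi}. Lemma~\ref{l:symbol}(a) gives $k'\in\fK$, and Proposition~\ref{p:rep} applies to $v$. The datum \eqref{e:maccamy} is continuous in $\tau$, so the joint continuity also passes to $w$. \qed

\subsection{Proof of statements S2--S4}
Define $\cU(t,\tau)\in\cL(Y_T)$ by $\cU(t,\tau)(\xi_0,\xi)=(w(t),\tilde\xi)$. Here $w$ is the uncontrolled solution with datum $(\xi_0,\xi|_{(0,\tau)})$, while $\tilde\xi$ equals $w$ on $(\tau,t)$ and $\xi$ elsewhere. By the above, $\cU$ is a jointly strongly continuous evolution operator on the fixed space $Y_T$.

The contribution of the control to $w$ is $W*Bu$, where $W=F$ for \eqref{e:M1} and $W=F-k*F$ for \eqref{e:M2}. Moreover, $W(\cdot-r)x$ is the solution with datum $(x,0)$ at time $r$. The controlled state is therefore
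\[
X(t)=\cU(t,\tau)X_0+\int_\tau^t\cU(t,r)\cB u(r)\,dr ,
\]
and the cost is $\int_\tau^T(\langle\cQ X,X\rangle+\|u\|^2)\,dt$.

We now apply the following result \cite{CP,Gi}. For a jointly strongly continuous evolution operator and bounded $\cB$ and $\cQ\ge0$, this problem has a unique minimizer. The minimum is $\langle P(\tau)X_0,X_0\rangle$, where $P$ is a bounded, weakly continuous, nonnegative self-adjoint solution of \eqref{e:riccati} with $\cU$ in place of $E$. The optimal trajectories $X$ are generated by an evolution operator, and $\hat u(t)=-\cB^*P(t)X(t)$.

The cost does not depend on $\xi|_{(\tau,T)}$. Hence $P(\tau)$ vanishes on $Y_\tau^\perp$ and maps $Y_\tau$ into itself. Projecting onto $Y_t$, we obtain S3, equation \eqref{e:riccati}, and S2 apart from the continuity of $\hat u$. The latter follows from the optimality condition
\[
\hat u(t)=-B^*\int_0^{T-t}W(q)^*Q\hat w(t+q)\,dq .
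\]
Finally, the difference $D$ of two solutions of \eqref{e:riccati} in the stated class is self-adjoint, and it satisfies $\|D(\tau)\|\le C\int_\tau^T\|D(t)\|\,dt$. Gronwall's lemma gives $D=0$. \qed

\section{Comparison with memoryless systems. Statement S5 and Corollary~\ref{c:price}}\label{s:compare}

\subsection{A transmutation operator}
\begin{proposition}\label{p:T}
Assume \eqref{e:standing}. There is a linear map $\cT$ of $L^2_{\rm loc}[0,\infty)$ which induces an isomorphism of each $L^2(0,T)$ and has the following properties.
\begin{enumerate}
\item[(a)] $\cT y-k*\cT y=y(0)+1*\cT y'$ for $y\in H^1(0,T)$, where $y'$ is the derivative in $(0,T)$.
\item[(b)] Whenever \eqref{e:ab} holds,
\[
\|e^{\alpha t}y\|_{L^2(0,T)}\le\|\cT y\|_{L^2(0,T)}\le\|e^{\beta t}y\|_{L^2(0,T)} .
\]
\item[(c)] If $e^{-\gamma t}y\in L^2(0,\infty)$ for some $\gamma\ge0$, then $\widehat{\cT y}=\widehat y\circ\varphi$ for large $\sigma$.
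\end{enumerate}
\end{proposition}

\begin{proof}
For $y\in C_c^\infty(\R)$ and $r\ge0$ define $g_r$ by
\[
\widehat{g_r}(s)=\int_0^\infty y(r+q)e^{-q\varphi(s)}\,dq,\qquad\sigma\ge\sigma_0,
\]
and set $\cT y=g_0$. Integration by parts gives $\varphi\widehat{g_r}=y(r)+\partial_r\widehat{g_r}$. Hence $\widehat{g_r}$ and its $r$-derivatives are $O(1/|s|)$, uniformly in $r$. By \eqref{e:psi},
\[
s\widehat{g_r}-y(r)=\psi\widehat{g_r}+\partial_r\widehat{g_r}=O\big(|s|^{-1}\log(2+|s|)\big),
\]
and the same holds for the $r$-derivatives. By the Paley--Wiener theorem, $r\mapsto g_r$ is of class $C^1$ with values in $H^1(0,T)$, and
\begin{equation}\label{e:transport}
g_r(0)=y(r),\qquad\partial_rg_r=\partial_tg_r-(k*g_r)' .
\end{equation}
For $r=0$ this is (a).

Put $\mathcal E(r)=\int_0^{T-r}|g_r|^2\,dt$. By \eqref{e:transport}, the boundary terms at $t=T-r$ cancel in its derivative:
\[
-\mathcal E'(r)=|y(r)|^2+2\Re\int_0^{T-r}(k*g_r)'\,\overline{g_r}\,dt .
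\]
By Lemma~\ref{l:form}, the last term lies between $2\alpha\mathcal E(r)$ and $2\beta\mathcal E(r)$. Since $\mathcal E(T)=0$, integration gives (b).

We may take $-\alpha=\beta=m$ on every interval. Thus $\cT$ extends to an operator on each $L^2(0,T)$ that is bounded and bounded below. For $\gamma\ge0$ it satisfies
\[
\|\cT y\|_{L^2(0,T)}\le e^{(m+\gamma)T}\|e^{-\gamma t}y\|_{L^2(0,\infty)} .
\]
Properties (a)--(c) now follow by density.

It remains to show that the range is dense. If $\Re\zeta>\sigma_0+m$, then $s\mapsto\zeta+\psi(s)$ is a contraction of the half-plane $\sigma\ge\sigma_0$. Its fixed point $s(\zeta)$ is holomorphic in $\zeta$ and satisfies $|s(\zeta)|\ge|\zeta|/2$. Also $s(\varphi(s))=s$ for large $\sigma$. Given $f\in C_c^\infty(0,\infty)$, the function $\widehat f(s(\zeta))$ is $O(1/|\zeta|)$. It is therefore the transform of some $y$ as in (c), and $\cT y=f$.
\end{proof}

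\subsection{Proof of statement S5}
With zero history the problem is invariant under time translations, so let $\tau=0$. The scalar operator $\cT$ acts on vector-valued functions with the same bounds, and it commutes with $B$ and $Q^{1/2}$.

Let $y$ be the mild solution of $y'=Ay+Bv$, $y(0)=\xi_0$. Apply (a) to $\langle y,e\rangle$ with $e\in\cD(A^*)$. It shows that $w=\cT y$ solves \eqref{e:mild1} with the control $u=\cT v$. Every control is obtained in this way. By (b),
\[
\int_0^Te^{2\alpha t}\big(\langle Qy,y\rangle+\|v\|^2\big)dt\le J_0(\cT v,\xi_0)\le\int_0^Te^{2\beta t}\big(\langle Qy,y\rangle+\|v\|^2\big)dt .
\]
The pair $(e^{\gamma t}y,e^{\gamma t}v)$ is a trajectory of the system with generator $A+\gamma I$. Minimizing over $v$ proves S5. \qed

\subsection{Proof of Corollary~\ref{c:price}}
(i) Sufficiency is S5 with $\beta=0$. Conversely, take $H=\C$, $A=-z$ with $\Re z>0$, $B=0$ and $Q=1$. The assumed inequality shows that the solution $S_z$ with initial value $1$ belongs to $L^2(0,\infty)$. Since $S_z$ is the convolution inverse of $\delta'-K+z\delta$, we have $S_1-S_z=(z-1)S_1*S_z$.

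Hence the meromorphic function $\varphi_*=1/\widehat{S_1}-1$ satisfies $\widehat{S_z}\,(\varphi_*+z)=1$ for $\sigma>0$. It omits the open left half-plane, so it is holomorphic and $\Re\varphi_*\ge0$. From $S_1(0)=1$ we get $\varphi_*(s)/s\to1$ as $s\to+\infty$. The Herglotz representation then gives $\Re\varphi_*(s)\ge\sigma$.

By uniqueness of convolution inverses, $K$ has the Laplace transform $s-\varphi_*(s)$, whose real part is nonpositive. Plancherel's theorem gives $\fa_{e^{-\sigma t}K}\le0$ for all $\sigma>0$. Let $\sigma\to0$.

(ii) Let $x>0$, and let $P^x$ be the operator $P_0(0)$ for the generator $A-xI$ and the kernel $e^{-xt}K$. Multiplying trajectories by $e^{-xt}$, we see that $P^x\le P_0(0)\le e^{2xT}P^x$. Since $\|e^{-xt}K\|_{L^1(0,T)}\le b:=\kappa/\sqrt{2x}$, statement S5 gives
\[
e^{-2(x+b)T}\Pi_0(0)\le\Pi_{-x-b}(0)\le P^x\le\Pi_{b-x}(0).
\]
For the upper bound in \eqref{e:price} take $x=(\kappa^2/2)^{1/3}$, so that $b=x$. For the lower bound take $x=\kappa^{2/3}/2$, so that $b=2x$.

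To see that the upper rate is optimal, let $x=(\kappa^2/2)^{1/3}$ and $K=2x^2e^{-xt}$. This kernel has norm $\kappa$ in $L^2(0,\infty)$. For $H=\C$, $A=B=0$, $Q=1$ and $\xi_0=1$, the solution is $\frac23e^{xt}+\frac13e^{-2xt}$. Thus $P_0(0)\ge\frac{2}{9x}(e^{2xT}-1)$, whereas $\Pi_0(0)=T$.

For the lower rate, let $x=\kappa^{2/3}/2$ and $K=-4x^2e^{-xt}$, again of norm $\kappa$. Then $\varphi(s)=s+4x^2/(s+x)$. We have $\varphi'(x)=0$ and $\varphi\ge3x$ on $[x,\infty)$. Suppose that $P_0(0)\ge ce^{-2\gamma T}\Pi_0(0)$, with $c>0$ and $0<\gamma<3x$, for all $T$ and all finite dimensional systems.

With $B=0$, $A$ nilpotent and $Q$ of rank one, every polynomial $y$ occurs as the observed output of a memoryless system. The corresponding output with memory is $\cT y$. By density,
\[
\|\cT y\|^2_{L^2(0,T)}\ge ce^{-2\gamma T}\|y\|^2_{L^2(0,T)}\qquad\text{for all $y$ and $T$.}
\]
Take $0\le f\in C_c^\infty(0,\infty)$ with $f\ne0$, and let $y=\cT^{-1}f$. The last inequality shows that $\widehat y$ is holomorphic for $\Re\zeta>\gamma$. By (c) and analytic continuation along the real axis, $\widehat f=\widehat y\circ\varphi$ on $[x,\infty)$. Hence $\widehat f\,'(x)=0$. This is impossible, because $\widehat f\,'(x)=-\int tf(t)e^{-xt}dt<0$. \qed

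\section{Proof of Theorem~\ref{t:nec}}\label{s:nec}
We first reduce the finite cost property to a bound for scalar solutions. Neither $K$ nor these solutions are assumed to have Laplace transforms on the half-line. We therefore reconstruct a symbol for $K$ locally, from truncated transforms, and then patch the pieces together.

\subsection{Reduction to scalar equations}
\begin{lemma}\label{l:scalar}
Let $A$ and $K$ be as in N1 or in N2, and assume only that \eqref{e:M1} with the kernel $K$ has finite cost on $(0,T)$. Then there is $M$ such that, for every $z$ with $\Re z\ge0$, some $S_z\in L^2(0,T)$ satisfies
\begin{equation}\label{e:Sz}
(\delta'-K+z\delta)*S_z=\delta\ \text{ on }(-\infty,T),\qquad\|S_z\|_{L^2(0,T)}\le M .
\end{equation}
\end{lemma}

\begin{proof}
The triples $(\xi_0,w,u)$ satisfying \eqref{e:weak} form a closed subspace, which projects onto $H$. By the open mapping theorem, we can choose $w$ and $u$ with $\|w\|_{L^2}^2+\|u\|_{L^2}^2\le C_0^2\|\xi_0\|^2$.

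The Fourier transform in space turns $A$ into multiplication by $-z(\vartheta)$, where $z(\vartheta)=\vartheta_2^2-i\vartheta_1$ in case N1 and $z(\vartheta)=-i\vartheta$ in case N2. Let $\xi_0$ be the indicator function of a ball in the variable $\vartheta$. Test \eqref{e:weak} with indicator functions of bounded sets, and with a countable dense family of test functions of time. For almost every $\vartheta$ in the ball we obtain scalar functions with
\begin{equation}\label{e:scalar}
(\delta'-K+z\delta)*w=\delta+u\ \text{ on }(-\infty,T),\qquad z=z(\vartheta).
\end{equation}
For at least one such $\vartheta$, both functions have $L^2$ norm at most $C_0$. Shrinking the ball and taking weak limits, we get such a pair for every $z$ in the range of $z(\cdot)$.

With $\gamma=2C_0^2$ we have $\|e^{-\gamma t}u\|_{L^1}\le1/2$. Hence the restriction of $\sum_{n\ge0}(-u)^{*n}*w$ to $(0,T)$ satisfies \eqref{e:Sz}, with $M=2C_0e^{\gamma T}$. This settles case N1, and case N2 for $z\in i\R$.

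In case N2, the equation in \eqref{e:Sz} reads $S_z-k*S_z+z\,1*S_z=1$. Let $G$ be the inverse of $f\mapsto f-k*f$ on $L^2(0,T)$; it commutes with integration. The unique solution is
\[
S_z=\sum_{n\ge0}(-z)^nG^{n+1}(t^n/n!),
\]
an entire function of $z$ of exponential type. Replace $k$ by $k1_{(0,T)}$. On a half-plane where $|\widehat k|\le1/2$ we have $|s-s\widehat k+z|\ge|s|/2$ for $z\ge0$. By Plancherel's theorem, $S_z$ is bounded for $z\ge0$. The Phragm\'en--Lindel\"of theorem in two quadrants bounds it for $\Re z\ge0$.
\end{proof}

\subsection{Construction of a symbol. Proof of statements N1 and N2}
Let $S_z^\pm$ be the functions given by Lemma~\ref{l:scalar} for $\pm K$, extended by zero outside $(0,T)$, with a common bound $M$. Write $F_z^\pm=\widehat{S_z^\pm}$. The parameters $z$ and $\zeta$ of these functions always have nonnegative real parts. On $(-\infty,T)$, \eqref{e:Sz} implies
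\[
S_z^+-S_\zeta^+=(\zeta-z)\,S_z^+*S_\zeta^+,\qquad
S_z^++S_\zeta^-=\big(2\delta'+(z+\zeta)\delta\big)*S_z^+*S_\zeta^- .
\]
The kernel no longer appears in these identities. Each of the functions $S_z^+*S_\zeta^\pm$ is continuous, vanishes at $0$ and is bounded by $M^2$. Multiply the identities by $e^{-st}$ and integrate over $(0,T)$. For $\sigma\ge1$ we find
\begin{align*}
|F_z^+-F_\zeta^+-(\zeta-z)F_z^+F_\zeta^+|&\le M^2|\zeta-z|\,e^{-T\sigma},\\
|F_z^++F_\zeta^--(2s+z+\zeta)F_z^+F_\zeta^-|&\le M^2\big(2+|2s+z+\zeta|\big)e^{-T\sigma}.
\end{align*}

Fix $0<\varepsilon<T/4$. We say that $z$ is \emph{adapted to} $s$ if $|F_z^+(s)|\ge e^{-\varepsilon\sigma}$. In that case we put
\[
\varphi_z(s)=\frac1{F_z^+(s)}-z,\qquad\text{so that}\quad|\varphi_z(s)+z|\le e^{\varepsilon\sigma}.
\]
For such $z$ and every $\zeta$, division by $F_z^+(s)$ gives
\begin{align}
|1-F_\zeta^+\,(\varphi_z+\zeta)|&\le M^2|\zeta-z|\,e^{-(T-\varepsilon)\sigma},\label{e:plus}\\
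|1-F_\zeta^-\,(2s-\varphi_z+\zeta)|&\le M^2\big(2+|2s+z+\zeta|\big)e^{-(T-\varepsilon)\sigma}.\label{e:minus}
\end{align}

\begin{lemma}[Key Lemma]\label{l:key}
There is $\sigma_1>2$, depending only on $M$, $T$ and $\varepsilon$, with the following properties. Let $\sigma\ge\sigma_1$, and let $z$ be adapted to $s$.
\begin{enumerate}
\item[(i)] $0<\Re\varphi_z(s)<2\sigma$.
\item[(ii)] Some parameter is adapted to every point within distance $2$ of $s$.
\item[(iii)] If $\zeta$ is also adapted to $s$, then $|\varphi_\zeta(s)-\varphi_z(s)|\le4M^2e^{-(T-3\varepsilon)\sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\sigma_1$ so that for $\sigma\ge\sigma_1$
\[
M^2(2\sigma+e^{\varepsilon\sigma})e^{-(T-\varepsilon)\sigma}\le\frac13,\qquad
\frac1{3\sigma}-\frac{M}{(\sigma-2)^{3/2}}\ge e^{-\varepsilon(\sigma-2)} .
\]
(i) If $\Re\varphi_z(s)\le0$, take $\zeta=-\varphi_z(s)$ in \eqref{e:plus}. Then $|\zeta-z|\le e^{\varepsilon\sigma}$, and we get $1\le1/3$. If $\Re\varphi_z(s)\ge2\sigma$, take $\zeta=\varphi_z(s)-2s$ in \eqref{e:minus}. Then $|2s+z+\zeta|\le e^{\varepsilon\sigma}$, and the same contradiction follows.

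(ii) Let $\zeta=-i\Im\varphi_z(s)$. Then $\varphi_z(s)+\zeta\in(0,2\sigma)$ and $|\zeta-z|\le2\sigma+e^{\varepsilon\sigma}$. From \eqref{e:plus} we obtain $|F_\zeta^+(s)|\ge1/(3\sigma)$. The Cauchy--Schwarz inequality gives $|(F_\zeta^+)'(p)|\le\frac12M(\Re p)^{-3/2}$. By the choice of $\sigma_1$, the parameter $\zeta$ is adapted to every $p$ with $|p-s|\le2$.

(iii) Divide \eqref{e:plus} by $|F_\zeta^+(s)|$ and use $|\zeta-z|\le|\varphi_\zeta-\varphi_z|+2e^{\varepsilon\sigma}$. This gives
\[
|\varphi_\zeta-\varphi_z|\le M^2e^{-(T-2\varepsilon)\sigma}\big(|\varphi_\zeta-\varphi_z|+2e^{\varepsilon\sigma}\big).
\]
The first term on the right can be absorbed.
\end{proof}

Note that $\sigma_1$ does not depend on the frequency $\omega$. We complete the proof in three steps.

\smallskip\noindent\textbf{1. Adapted parameters exist everywhere.}
Let $K_1$ be a compactly supported kernel equal to $K$ on $(-\infty,T)$. The distribution $(\delta'-K_1)*S_0^+-\delta$ has compact support in $[T,\infty)$. Hence, for some $n\ge1$ and for real $s\to+\infty$,
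\[
\big(s-\widehat{K_1}(s)\big)F_0^+(s)=1+O(s^ne^{-Ts}),\qquad\widehat{K_1}(s)=O(s^n).
\]
Therefore $0$ is adapted to all large real $s$, and
\begin{equation}\label{e:axis}
\varphi_0(s)=s-\widehat{K_1}(s)+O(e^{-(T-\varepsilon)s}).
\end{equation}
By repeated use of Lemma~\ref{l:key}(ii), every point of the half-plane $\sigma\ge\sigma_1$ has an adapted parameter.

\smallskip\noindent\textbf{2. Patching.}
For each Gaussian integer $j$ with $\Re j\ge\sigma_1$, choose $z_j$ adapted to the whole disc $|s-j|\le2$. Take a smooth $\eta\ge0$, supported in $|s|<2$, whose translates by the Gaussian integers sum to $1$. For $\sigma>\sigma_2:=\sigma_1+2$ set
\[
\Phi(s)=\sum_j\eta(s-j)\varphi_{z_j}(s).
\]
By Lemma~\ref{l:key}(i), $0<\Re\Phi<2\sigma$. Let $z$ be adapted to $s$. Since each $\varphi_{z_j}$ is holomorphic in its disc, Lemma~\ref{l:key}(iii) gives
\begin{equation}\label{e:patch}
|\Phi-\varphi_z|+|\bar\partial\Phi|\le Ce^{-(T-3\varepsilon)\sigma},
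\end{equation}
where we used $\bar\partial\Phi=\sum_j\bar\partial\eta(s-j)(\varphi_{z_j}-\varphi_z)$. Thus $b=e^{(T-4\varepsilon)s}\bar\partial\Phi$ is $O(e^{-\varepsilon\sigma})$. Define
\[
v(s)=\frac1\pi\iint_{\Re p>\sigma_2}b(p)\Big(\frac1{s-p}-\frac1{s+\bar p}\Big)\,d\Re p\;d\Im p .
\]
The bracket has modulus at most $2\min\{|s-p|^{-1},\,\Re p\,|s-p|^{-2}\}$. Hence $v$ is bounded, and $\bar\partial v=b$ for $\sigma>\sigma_2$. It follows that
\[
\varphi=\Phi-e^{-(T-4\varepsilon)s}v
\]
is holomorphic there, with $-C\le\Re\varphi\le2\sigma+C$.

\smallskip\noindent\textbf{3. Identification of the kernel.}
Apply the Herglotz representation to $\Re\varphi+C$ in the half-plane $\sigma>\sigma_2+1$, on whose boundary it is bounded and continuous. There is $a\in[0,2]$ such that $\psi=as-\varphi$ has bounded real part in that half-plane. Put $c=1-a$. By \eqref{e:axis} and \eqref{e:patch},
\[
\widehat{K_1}(s)-cs-\psi(s)=O(e^{-(T-4\varepsilon)s}),\qquad s\to+\infty .
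\]
The left-hand side has polynomial growth in a half-plane, by Lemma~\ref{l:symbol}(a). Lemma~\ref{l:support} shows that $K-c\delta'$ coincides on $(-\infty,T-4\varepsilon)$ with the inverse Laplace transform of $\psi$. By Lemma~\ref{l:symbol}(a), $K-c\delta'\in\fK_{T-4\varepsilon}$.

Near $0$, the distribution $\delta'$ is not the derivative of an $L^2$ function. Hence $c$ does not depend on $\varepsilon$, and $c=0$ in case N2. Letting $\varepsilon\to0$ proves N1 and N2. \qed

\subsection{Memory acting on the generator. Proof of statement N3}
The resolvent kernels $k_\pm$ of $\pm N$ are not opposite to each other, so N2 does not apply directly. We show that their nonlinear parts can be absorbed by the control.

Replace $N$ by $N1_{(0,T)}$, and choose $\gamma\ge1$ with $\|e^{-\gamma t}N\|_{L^1}\le1/2$. Then $e^{-\gamma t}k_\pm\in L^1\cap L^2$, and $1-\widehat{k_\pm}=1/(1\pm\widehat N)$ for $\sigma\ge\gamma$. By the substitution $v=w\pm N*w$, equation \eqref{e:M1} has finite cost on $(0,T)$ for each of the kernels $k_\pm'$. Let $S_z$ be given by Lemma~\ref{l:scalar} for one of them.

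The function $S_z-k_\pm*S_z+z\,1*S_z-1$ vanishes on $(0,T)$ and is $O((1+|z|)e^{\gamma t})$ afterwards. Hence, for $\sigma\ge\gamma+1$,
\[
\Big|\Big(\frac1{1\pm\widehat N}+\frac zs\Big)\widehat{S_z}-\frac1s\Big|\le C(1+|z|)e^{-T\sigma}.
\]
If $z=-s/(1\pm\widehat N(s))$ has nonnegative real part, this gives $1\le C|s|^2e^{-T\sigma}$. For large $\sigma_3$ that is impossible in the closure of
\[
\Omega=\big\{s:\ \sigma>\sigma_3+\tfrac2T\log(1+|\omega|)\big\}.
\]
There we thus have $\Re[(1\pm\widehat N)\bar s]>0$ for both signs, that is, $|\Re(\bar s\widehat N)|<\sigma$. Put $h=s\widehat N=2\sigma\widehat N-\bar s\widehat N$. Then $|\Re h|\le2\sigma$ in $\overline\Omega$.

On $\partial\Omega$ we have $2\sigma\le C\Re s^{1/4}$. Also $h=o(|s|)$, by the Riemann--Lebesgue lemma. The Phragm\'en--Lindel\"of principle recalled in Appendix~\ref{s:app} yields $|\Re h|\le C|s|^{1/4}$ in $\Omega$. Consequently
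\[
|h'(s)|\le C|s|^{1/4}/\operatorname{dist}(s,\partial\Omega).
\]
Let $s$ lie on the Lipschitz curve $\Lambda=1+\partial\Omega$. Integrate $h'$ from $s$ to $s+|s|$, then vertically to the real axis, and then to $\sigma_3+1$. We get $|h(s)|\le C|s|^{1/4}\log(2+|s|)$. In particular $|\widehat N(s)|\le C|s|^{-2/3}$ on $\Lambda$.

Choose $\chi\in C_c^\infty(-T/12,T/12)$ equal to $1$ on $[0,T/13]$, and let $N_1=\chi N$. Parseval's formula and a shift of contour give
\[
\widehat{N_1}(i\omega)=\frac1{2\pi i}\int_\Lambda\widehat N(p)\Big[\int_\R\chi(t)e^{(p-i\omega)t}\,dt\Big]dp .
\]
The shift is allowed because $\widehat N$ is bounded for $\Re p\ge0$ and, between the imaginary axis and $\Lambda$, the bracket is at most
\[
Ce^{T\Re p/12}(1+|p-i\omega|)^{-2}\le C(1+|\Im p|)^{1/6}(1+|\Im p-\omega|)^{-2}.
\]
The same estimate gives $|\widehat{N_1}(i\omega)|\le C(1+|\omega|)^{-1/2}$. Hence $(N_1*N_1)'$ has a bounded Fourier transform.

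On $(-\infty,T/13)$ the resolvent equation yields
\[
k_\pm'=\pm N'-D_\pm,\qquad D_\pm=(N_1*N_1)'*(\delta-k_\pm).
\]
Convolution with $D_\pm$ is bounded on $L^2(0,T/13;H)$. If $(v,u)$ satisfies \eqref{e:weak} with $B=I$ and the kernel $k_\pm'$, then $(v,u-D_\pm*v)$ satisfies it on $(-\infty,T/13)$ with the kernel $\pm N'$. Thus \eqref{e:M1} has finite cost on $(0,T/13)$ for both $N'$ and $-N'$. Statement N2 gives $N'\in\fK_{T/14}$. \qed

\subsection{Proof of Corollary~\ref{c:largest}}
In (i), the first condition implies the second by Theorem~\ref{t:main}, and the second implies the third. Assume the third, and let $K\in V$ and $T>0$. Apply N1 on $(0,T+1)$ to $nK$, for $n=1,2,\dots$. We get $c_n\in[-1,1]$ with $nK-c_n\delta'\in\fK_T$. Since $\fK_T$ is linear and does not contain $\delta'$, we have $c_n=nc_1$. Hence $c_1=0$ and $K\in\fK_T$. Part (ii) follows from Theorem~\ref{t:main} and N3. \qed

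\section{Examples}\label{s:ex}
By Young's inequality, $\fK$ contains all locally finite real measures on $[0,\infty)$. The examples below lie beyond that class. They use the identities \eqref{e:even} and \eqref{e:test} of the appendix.

\begin{example}[The threshold for lacunary kernels]
Let $a_n$ be real with $|a_n|\le n$, and put
\[
N(t)=\sum_{n\ge1}a_n2^{-n}\sin(2^nt)\quad(t\ge0),\qquad K=N'.
\]
The function $N$ is H\"older continuous on $\R$ of every order less than $1$. Hence $K\in H^{-\varepsilon}_{\rm loc}$ for all $\varepsilon>0$. Moreover $K+\check K=\sum a_n\cos(2^nt)$. If $0\le\chi\in C_c^\infty(\R)$ is nonzero, with Fourier transform $\tilde\chi$, then $\chi(K+\check K)$ has the Fourier transform
\[
\tfrac12\sum_na_n\big[\tilde\chi(\omega-2^n)+\tilde\chi(\omega+2^n)\big].
\]
This is bounded exactly when $(a_n)$ is bounded. So $K\in\fK$ if $(a_n)$ is bounded, and otherwise $K$ belongs to no $\fK_T$.

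For $a_n=1$, Theorem~\ref{t:main} applies to \eqref{e:M2} with a nowhere differentiable Weierstrass kernel. Now let $a_n=n$ and $A=\partial_x$. By N2, on each interval $(0,T)$ the finite cost property fails for one of the kernels $\pm K$. The property passes to shorter intervals, so for one of the two signs it fails on every interval. By N3, the same is true of \eqref{e:M2} with $\pm N$.
\end{example}

\begin{example}[An admissible kernel with unbounded convolution]
Let $K=k'$, where
\[
k(t)=\sum_{j\ge0}\int_{4^j}^{2\cdot4^j}\frac{\sin\nu t}{\nu}\,d\nu\qquad(t>0).
\]
The $j$-th term is $O(\min\{1,4^{-j}/t\})$, so the series converges in $L^2_{\rm loc}$. The Fourier transform of $K+\check K$ takes only the values $0$ and $\pi$. Hence $K\in\fK$.

Let $\chi$ be the autocorrelation of a real $f\in C_c^\infty(0,T)$ with $\|f\|_{L^2}=1$. Set $L(x)=\int_0^\infty\chi(t)(1-\cos xt)\,dt/t$. Then $L(0)=0$, and $L'(x)=1/x+O(x^{-2})$ gives $L(x)=\log|x|+\mathrm{const}+O(1/|x|)$. Termwise integration yields
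\[
\Im\widehat{\chi K}(i\omega)=\tfrac12\sum_{n\ge0}(-1)^n\big[L(2^n+\omega)-L(2^n-\omega)\big].
\]
At $\omega=2^l$, the bracket with $n=l$ is $l\log2+O(1)$, and the others are $O(2^{-|n-l|})$. By \eqref{e:test}, convolution with $K$ is unbounded on every $L^2(0,T)$.
\end{example}

\begin{example}[One sign is not enough]\label{x:sign}
Let $\widehat K(s)=-s^\theta$ with $0<\theta<1/2$, so that $k=-t^{-\theta}/\Gamma(1-\theta)\in L^2_{\rm loc}$. By scaling, $K$ belongs to no $\fK_T$. However, $\varphi=s+s^\theta$ satisfies $\Re\varphi\ge\sigma$ and $\Re\varphi'\ge1$. Thus $\int_\R|\varphi(s)-i\lambda|^{-2}d\omega\le\pi/\sigma$ for all real $\lambda$. By Plancherel's theorem, \eqref{e:M1} with $A=\partial_x$ has finite cost on every interval, already with $u=0$.
\end{example}

\appendix
\section{Instrumental results}\label{s:app}
We use the Phragm\'en--Lindel\"of principle in the following form. Let a function be harmonic in a subdomain of the right half-plane and continuous on its closure. If it is nonpositive on the boundary and at most $o(|s|)$ at infinity, then it is nonpositive.

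For a kernel $K$ and $f\in C_c^\infty(\R)$ we have
\begin{equation}\label{e:even}
2\fa_K(f)=\int\big((K+\check K)*f\big)\bar f\,dt .
\end{equation}
If $f$ is real, $\chi(t)=\int f(t+r)f(r)\,dr$ is its autocorrelation, and $f_\omega=e^{i\omega t}f$, then
\begin{equation}\label{e:test}
\int(K*f_\omega)\overline{f_\omega}\,dt=\widehat{\chi K}(i\omega).
\end{equation}
For real even $\chi$, the Fourier transform of $\chi(K+\check K)$ is $2\Re\widehat{\chi K}(i\omega)$.

\begin{lemma}\label{l:symbol}
{\rm (a)} Let $\psi$ be holomorphic with $|\Re\psi|\le m$ for $\sigma>\gamma\ge0$. Then $|\psi'(s)|\le2m/(\sigma-\gamma)$, and $|\psi(s)|\le C\log(2+|s|)$ for $\sigma\ge\gamma+1$. A kernel that coincides on $(-\infty,T)$ with the inverse Laplace transform of $\psi$ belongs to $\fK_T$.

{\rm (b)} If $K\in\fK$ and $T>0$, then $K$ coincides on $(-\infty,T)$ with a compactly supported kernel in $\fK$ that satisfies \eqref{e:standing}.
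\end{lemma}

\begin{proof}
(a) The first bound is the gradient estimate for bounded harmonic functions. For the second, integrate $\psi'$ from $s$ to $s+|s|$, then vertically to the real axis, and then to $\gamma+1$.

Let $K_\psi$ be the inverse transform of $\psi$. The Paley--Wiener theorem applies to $\psi/s$, so $K_\psi=k'$ with $k\in L^2_{\rm loc}$. Fix $\sigma=\gamma+1$, and take $\rho\in C_c^\infty(\R)$ equal to $(e^{\sigma t}-1)/t$ near $[0,T]$. On $(-\infty,T)$,
\[
K_\psi=e^{-\sigma t}K_\psi+\rho\,te^{-\sigma t}K_\psi .
\]
The Fourier transform of the first term has bounded real part. That of $te^{-\sigma t}K_\psi$ is $-\psi'(\sigma+i\omega)$, so the second term has a bounded Fourier transform. Plancherel's theorem bounds the quadratic form on $C_c^\infty(0,T)$.

(b) Choose $0\le f\in C_c^\infty(0,\infty)$ whose autocorrelation $\chi_0$ is positive on $[-T-1,T+1]$. By \eqref{e:test}, $\chi_0(K+\check K)$ has a bounded Fourier transform. Let $\chi\in C_c^\infty(-T-1,T+1)$ be real, even, and equal to $1$ on $[-T,T]$. Since $\chi/\chi_0\in C_c^\infty$, the Fourier transform of $\chi(K+\check K)$ is bounded too.

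Thus $\psi=\widehat{\chi K}$ satisfies $|\Re\psi|\le m$ on the imaginary axis for some $m$. This gives the second bound in \eqref{e:standing}. Moreover $\psi=s\,\widehat{\chi k}-\widehat{\chi'k}=o(|s|)$ for $\sigma\ge0$. The Phragm\'en--Lindel\"of principle gives the first bound, and $\chi K\in\fK$ by (a).
\end{proof}

\begin{lemma}\label{l:form}
Let $K=k'$ with $k\in L^2_{\rm loc}$, assume \eqref{e:ab}, and let $T_1\le T$. For $g\in H^1(0,T_1)$,
\[
\alpha\|g\|^2_{L^2(0,T_1)}\le\Re\int_0^{T_1}(k*g)'\,\bar g\,dt\le\beta\|g\|^2_{L^2(0,T_1)} .
\]
\end{lemma}

\begin{proof}
On $(0,T_1)$ we have $(k*g)'=g(0)k+k*g'$, where $g'$ is the derivative in that interval. For $g\in H_0^1(0,T_1)$ the claim follows by density. In general, let $\eta_n(t)=\min\{1,nt,n(T_1-t)\}$. By the continuity of translations in $L^2$,
\[
k*(\eta_ng)'\longrightarrow k*g'+g(0)k-g(T_1)k(\cdot-T_1)\quad\text{in }L^2(0,T_1).
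\]
The last term vanishes on $(0,T_1)$. Apply the claim to $\eta_ng$ and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{l:support}
Let $G$ be holomorphic and of polynomial growth in a closed right half-plane. If $G(s)=O(e^{-bs})$ as $s\to+\infty$ along the real axis, with $b>0$, then the inverse Laplace transform of $G$ is supported in $[b,\infty)$.
\end{lemma}

\begin{proof}
For large $n$, the function $e^{bs}G(s)/s^n$ is of exponential type in a right half-plane. It is bounded on the boundary line and on the real axis. By the Phragm\'en--Lindel\"of theorem in two quadrants, it is bounded. Hence it is the Laplace transform of a distribution supported in $[0,\infty)$.
\end{proof}

\end{document}
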